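# A Simple Proof That Optimal Lexicographic Strategies Are Hard to Approximate

Claude

*Autonomous unpublished manuscript*

**Abstract**

A lexicographic strategy compares two objects by the first cue on which they differ. Schmitt and Martignon (2006) proved that, if P ≠ NP, no polynomial-time algorithm can order the cues so that the number of wrong comparisons stays within a constant factor of the minimum. Their proof relies on the inapproximability of set cover, and thereby on the PCP theorem and on multi-prover proof systems.

We give a short proof that needs none of these. The only facts it quotes are the NP-completeness of Subset Sum and Chebyshev's bound on the size of primes. It covers all the restricted instances for which Schmitt and Martignon proved inapproximability. The same construction excludes the factor $n^\varepsilon$ for every $\varepsilon<1/8$, where $n$ is the number of cues.

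**Keywords:** bounded rationality, lexicographic strategy, hardness of approximation, monotone circuit, subset sum

## 1 Introduction

A person who must choose quickly often lets a single reason decide. Theories of bounded rationality model this behavior by simple heuristics. Such a heuristic may be easy to apply and yet hard to fit to data. This article gives an elementary explanation of that difficulty for lexicographic comparison.

### 1.1 Take The Best

The take-the-best heuristic of Gigerenzer and Goldstein (1996) describes objects by binary features, called cues. To judge which of two objects is larger, it inspects the cues in a fixed order and follows the first one that tells the objects apart. Its mistakes therefore depend on the order. Given a list of comparisons with known answers, one would like to compute an order that makes almost as few mistakes as possible.

### 1.2 Accuracy and Complexity

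Schmitt and Martignon (2006) showed that this task is intractable. Their main theorem (Theorem 7 there) excludes every constant approximation factor, unless P = NP. They prove it by a short reduction from Minimum Hitting Set. That reduction transfers a gap between good and bad instances but does not create one. The gap comes from Bellare et al. (1993), who combine the PCP theorem (Arora and Safra, 1998; Arora et al., 1998), multi-prover proofs with small error, and the set cover reduction of Lund and Yannakakis (1994).

We replace this whole chain with an argument of about one page. The starting point is that cue permutations can express any monotone circuit, of which hitting set instances are a special case. For circuits a gap can be created directly: we run the dynamic program for Subset Sum modulo small primes and charge for every residue it uses. A cheap run can afford only a few partial sums. Some prime then distinguishes all of them, and for that prime the modular computation is exact.

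### 1.3 Related Work

The PCP theorem now has simpler proofs (Dinur, 2007; Amireddy et al., 2026). They shorten the first link of the chain above, but error reduction and a reduction to set cover are still needed. The theorem can also be derived from the recently announced constant-factor hardness of directed feedback vertex set (OpenAI, 2026), through Schmitt and Martignon's encoding of Feedback Arc Set. This again imports the gap. Barto and Kozik (2022) prove a gap theorem without PCPs, but it concerns the longest list of values given to a variable, whereas we need to control a total cost.

Alekhnovich et al. (2001) and Dinur and Safra (2004) used PCPs to show that the minimum weight of an assignment accepted by a monotone circuit is hard to approximate. Guruswami et al. (2026) review this problem. The closest precursors of our argument are two reductions that avoid PCPs.

- Umans (1999) encodes witnesses so that an assignment of small weight leaves few candidates, which a circuit then tests. His circuits contain negations, so they cannot be used here.
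- Marx (2013) takes a conjunction over a family of hash functions, one of which must be injective on any given assignment of small weight. His circuits are monotone, but their size is exponential in the target weight.

We use both ideas. Our addition is a monotone recurrence of polynomial size that tests the candidates.

The remaining ingredients are also known. The dynamic program goes back to Bellman (1957), and hashing modulo primes is used, for instance, by Fredman et al. (1984). Extending and pruning a short list of prefixes is familiar from Kushilevitz and Mansour (1993). In Section 2.2, the special cue that divides true from false is taken from Schmitt and Martignon. The connection between monotone circuits and precedence constraints appears in Goldwasser and Motwani (1997) and Dinur and Safra (2004).

### 1.4 Outline

Section 2 defines the problem and translates circuits into it. Section 3 creates the gap. Section 4 deduces the theorem and its refinements, and Sections 5 and 6 contain open questions and conclusions. No background beyond NP-completeness is required.

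**Bibliographic Note.** Results of Schmitt and Martignon (2006) are numbered as in the manuscript version of their article.

## 2 Lexicographic Strategies

We first fix the notation and then show how a cue permutation can certify that a monotone circuit accepts.

### 2.1 Definitions

Let $B\subseteq\{0,1\}^n$ and $L\subseteq B\times B$. The $n$ coordinates are the *cues*, and a pair $\langle a,b\rangle\in L$ asserts that $a\le b$. A *cue permutation* $\pi$ is an ordering of the cues. It is *incorrect* on $\langle a,b\rangle$ if $a\neq b$ and the earliest cue on which they differ has value 1 in $a$ and value 0 in $b$. Otherwise it is *correct*. We write $\mathrm{INCORRECT}(\pi,L)$ for the number of pairs of $L$ on which $\pi$ is incorrect, and $\mathrm{opt}(L)$ for the minimum of this number over all $\pi$.

> **Minimum Incorrect Lexicographic Strategy**
> Instance: Sets $B\subseteq\{0,1\}^n$ and $L\subseteq B\times B$.
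> Solution: A cue permutation $\pi$.
> Measure: $\mathrm{INCORRECT}(\pi,L)$.

An algorithm has *performance ratio* $r$ if its output always satisfies $\mathrm{INCORRECT}(\pi,L)\le r\cdot\mathrm{opt}(L)$.

### 2.2 Lexicographic Strategies and Monotone Circuits

A *monotone circuit* $C$ is an acyclic directed graph whose nodes are inputs, AND gates, and OR gates, with one node designated as the output. Gates may have any number of predecessors; an empty AND is 1 and an empty OR is 0. The size $|C|$ counts nodes and wires. The *weight* of an assignment is the number of inputs it sets to 1.

**Proposition 1.** *From a monotone circuit $C$ and an integer $M\geq1$ one can construct, in time polynomial in $|C|$ and $M$, an instance $(B,L)$ with $O(|C|+\log M)$ cues such that, for every $k<M$,*

$$\mathrm{opt}(L)\le k\iff C\text{ accepts an assignment of weight at most }k.$$

*Moreover, every element of $B$ occurs exactly once as a component of a pair in $L$.*

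*Proof.* Take one cue for each node of $C$ and a further cue $z$. For a set $H$ of cues and a cue $g\notin H$, let $H\prec g$ denote the pair $\langle a,b\rangle$ in which $a$ and $b$ are the characteristic vectors of $\{g\}$ and $H$. A permutation is correct on this pair exactly when some cue of $H$ precedes $g$. List the following pairs:

1. $\{z\}\prec x$ for each input $x$;
2. $H\cup\{z\}\prec g$ for each OR gate $g$, where $H$ is its set of predecessors;
3. $\{h,z\}\prec g$ for each AND gate $g$ and each of its predecessors $h$;
4. $\{o\}\prec z$ for the output $o$.

Each pair of types 2–4 is listed $M$ times. Now number the entries of the list and append the number of each entry, as a binary string of fixed length, to both of its vectors. The new cues affect no comparison, and they make all vectors distinct. Let $L$ be the resulting set of pairs and $B$ the set of their components.

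($\Leftarrow$) Given an accepted assignment, put the nodes of value 1 first, in topological order, then $z$, and then all other cues. This permutation is correct on types 2–4. It errs on a pair of type 1 exactly when the input has value 1.

($\Rightarrow$) A permutation with at most $k<M$ errors is correct on types 2–4. Set an input to 1 if and only if it precedes $z$. Each such input causes an error of type 1, so the weight is at most $k$. An OR gate that precedes $z$ comes after one of its predecessors, and an AND gate that precedes $z$ comes after all of them. By induction along the permutation, every node that precedes $z$ has value 1. By type 4, the output is such a node. □

## 3 Complexity of Finding Assignments of Small Weight

We reduce from the following NP-complete problem (Karp, 1972).

> **Subset Sum**
> Instance: Nonnegative integers $w_1,\dots,w_m$ and $t$, written in binary.
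> Question: Is $t=\sum_{i\in I}w_i$ for some $I\subseteq\{1,\dots,m\}$?

By appending items equal to zero, we may assume that $m\ge1$ and that both $t$ and $w_1+\dots+w_m$ are less than $2^m$. We also use Chebyshev's bound that the $N$-th prime is $O(N\log N)$ (Hardy and Wright, 1979, Theorem 9).

A prime $p$ *separates* a set of integers if its elements are distinct modulo $p$.

**Lemma 2.** *Let $D\subseteq\{0,\dots,2^m-1\}$ have at most $d$ elements, where $d\geq1$. Among any $md^2$ primes, more than half separate $D$.*

*Proof.* There are fewer than $d^2/2$ positive differences of elements of $D$. Each is less than $2^m$ and so has fewer than $m$ prime divisors. Every prime that divides none of them separates $D$. □

**Proposition 3.** *From an instance of Subset Sum and an integer $r\ge1$ one can construct, in time polynomial in $m$ and $r$, a monotone circuit $C$ and an integer $k$ with the following properties.*

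1. *If the instance is solvable, then $C$ accepts an assignment of weight at most $k$.*
2. *If $C$ accepts an assignment of weight at most $rk$, then the instance is solvable.*

*Proof.* Put

$$d=4rm^2,\qquad N=md^2,\qquad k=mN,$$

and let $P$ be the set of the first $N$ primes. The circuit has an input $x_{q,c}$ for every $q\in P$ and every residue $c$ modulo $q$. An assignment thus selects, for each $q\in P$, a set of integers

$$W_q=\{s\in\mathbb Z: x_{q,\,s\bmod q}=1\}.$$

For sets of integers, write $U+V=\{u+v:u\in U,\ v\in V\}$. For all $p,q\in P$, not necessarily distinct, let $Y_0^{p,q}=pq\mathbb Z$, and for $i=0,\dots,m-1$ define

$$X_i^p=\bigcap_{q\in P}\Big(\big(Y_i^{p,q}\cap W_q\big)+p\mathbb Z\Big),\tag{1}$$

$$Y_{i+1}^{p,q}=\big(Y_i^{p,q}\cap X_i^p\big)+\{0,w_{i+1}\}.\tag{2}$$

The circuit accepts if and only if $t\in Y_m^{p,q}$ for all $p,q\in P$.

Informally, a partial sum is named by its residue modulo $p$, and $Y_i^{p,q}$ records which residues modulo $q$ go with that name. Equation (1) checks that a residue has been paid for at every $q$. Equation (2) extends the sums that pass this check.

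To see that this is a small monotone circuit, note that $X_i^p$ is a union of residue classes modulo $p$, and $Y_i^{p,q}$ is a union of classes modulo $pq$. Use one gate per class to indicate membership. The gates for $Y_0^{p,q}$ are constants, and (1) and (2) become

$$[s\in X_i^p]=\bigwedge_{q\in P}\ \bigvee_{j=0}^{q-1}\big([s+jp\in Y_i^{p,q}]\wedge x_{q,\,(s+jp)\bmod q}\big),$$

$$[s\in Y_{i+1}^{p,q}]=\bigvee_{w\in\{0,w_{i+1}\}}\big([s-w\in Y_i^{p,q}]\wedge[s-w\in X_i^p]\big).$$

This takes $O(pq)$ gates and wires for each triple $(i,p,q)$. By Chebyshev's bound,

$$|C|=O(mN^4\log^2N),\tag{3}$$

and $C$ can be built in time polynomial in $m$ and $r$.

*Property 1.* Let $0=s_0,s_1,\dots,s_m=t$ be the partial sums of a solution, so that $s_{i+1}-s_i\in\{0,w_{i+1}\}$. Set to 1 exactly the inputs $x_{q,\,s_i\bmod q}$ with $q\in P$ and $0\le i<m$. The weight is at most $mN=k$. Fix $p\in P$. If $i<m$ and $s_i\in Y_i^{p,q}$ for all $q$, then $s_i\in X_i^p$ by (1), and hence $s_{i+1}\in Y_{i+1}^{p,q}$ for all $q$ by (2). Since $s_0\in Y_0^{p,q}$, induction shows that $C$ accepts.

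*Property 2.* Fix an accepted assignment of weight at most $rk$, and let

$$W=\{0,\dots,2^m-1\}\cap\bigcap_{q\in P}W_q.$$

Then $|W|<2rm$. Otherwise, choose $2rm\le d$ elements of $W$. By Lemma 2, more than $N/2$ primes $q\in P$ separate them. For each such $q$, at least $2rm$ inputs $x_{q,c}$ equal 1, so the weight would exceed $rmN=rk$.

Now run the dynamic program over the integers, extending only sums that lie in $W$:

$$R_0=\{0\},\qquad R_{i+1}=(R_i\cap W)+\{0,w_{i+1}\}.$$

Every element of every $R_i$ is a subset sum, and hence lies in $\{0,\dots,2^m-1\}$. The set $D=\{t\}\cup R_0\cup\dots\cup R_m$ has at most $2+2m|W|\le d$ elements. By Lemma 2 we can fix a prime $p\in P$ that separates $D$.

**Claim.** *For this $p$, we have $Y_i^{p,q}=R_i+pq\mathbb Z$ for all $q\in P$ and $0\le i\le m$.*

This is true for $i=0$. Suppose it holds for some $i<m$. Since $W_q$ is invariant under shifts by $pq$, equation (1) gives

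$$X_i^p=\bigcap_{q\in P}\big((R_i\cap W_q)+p\mathbb Z\big).$$

An element $s\in R_i$ is congruent modulo $p$ to no other element of $R_i$. It therefore lies in $X_i^p$ if and only if $s$ itself lies in every $W_q$. That is, $R_i\cap X_i^p=R_i\cap W$. Since $X_i^p$ is also invariant under shifts by $pq$,

$$Y_i^{p,q}\cap X_i^p=(R_i\cap W)+pq\mathbb Z.$$

Adding $\{0,w_{i+1}\}$ to both sides proves the claim for $i+1$.

As $C$ accepts, the claim shows that $t$ is congruent modulo $p$ to some $s\in R_m$. Both numbers belong to $D$, so they are equal. Thus $t$ is a subset sum. □

## 4 Approximability of Optimal Cue Permutations

The two propositions together yield Theorem 7 of Schmitt and Martignon (2006).

**Theorem 4.** *If* P ≠ NP, *then no polynomial-time algorithm for Minimum Incorrect Lexicographic Strategy has a constant performance ratio.*

*Proof.* Suppose that such an algorithm has ratio $r$, which we may round up to a positive integer. Given an instance of Subset Sum, construct $C$ and $k$ by Proposition 3. Then construct $(B,L)$ by Proposition 1 with $M=rk+1$.

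If the instance is solvable, then $\mathrm{opt}(L)\le k$, and the algorithm returns a permutation with at most $rk$ errors. If it is not solvable, every permutation makes more than $rk$ errors. Counting the errors of the returned permutation therefore decides Subset Sum in polynomial time. □

For $r=1$, the same reduction shows that deciding whether $\mathrm{opt}(L)\le k$ is NP-hard. A permutation serves as a certificate, so this decision problem is NP-complete, which is their Theorem 3. We also recover their Corollary 8.

**Corollary 5.** *Theorem 4 remains true for instances that meet all of the following conditions at once:*

1. *$|L|\le|B|$.*
2. *$L$ contains no pair $\langle a,a\rangle$.*
3. *$L$ is contained in a total order on $B$, and hence in a partial order.*

*Proof.* In Proposition 1 each element of $B$ occurs exactly once in $L$. Hence $|L|=|B|/2$, and no pair has equal components. Any total order that puts all first components below all second components contains $L$. □

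Schmitt and Martignon ask, in their Section 8, for a lower bound that grows with the instance. Our reduction provides one, because its running time is polynomial in $r$.

**Corollary 6.** *Let $0<\varepsilon<1/8$. If* P ≠ NP, *then no polynomial-time algorithm for Minimum Incorrect Lexicographic Strategy has performance ratio $n^\varepsilon$, where $n$ is the number of cues. This holds even under the conditions of Corollary 5.*

*Proof.* Choose a positive integer $c$ with $\varepsilon(8c+22)\le c$, and carry out the reduction with $r=m^c$. It still runs in polynomial time. Here $N=16m^{2c+5}$, so (3) and Proposition 1 give $n=O(m^{8c+21}\log^2m)$. By appending zero items we may assume that $m$ is large enough for $n\le m^{8c+22}$. Then $n^\varepsilon\le r$, and the proof of Theorem 4 applies. □

## 5 Open Questions

The greedy algorithm of Schmitt and Martignon (2006, Theorem 9) has performance ratio $n$. We have made no attempt to optimize the exponent in Corollary 6.

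- Is it NP-hard to achieve the ratio $n^{1-\delta}$ for every $\delta>0$?

They also prove that exact optimization stays NP-hard when each vector has at most two zeros, or even at most one. Our instances are not of this form, and we do not reprove those refinements.

- Is there an elementary proof of inapproximability for vectors with a bounded number of zeros?

## 6 Conclusions

The inapproximability of optimal cue permutations can be proved without probabilistically checkable proofs. Four kinds of pairs express a monotone circuit, and a two-line recurrence modulo primes supplies the gap. The analysis of the recurrence consists of counting prime divisors and a short induction. Besides being self-contained, this proof raises the lower bound from an arbitrary constant to a fixed power of the number of cues.
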